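# How Long Does an Outer Black Box Delay Overfitting in Stochastic Compositional Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The outer black-box versions of SCGD and SCSC replace the gradient of the outer function by an average of $b$ random finite differences in $\mathbb R^d$. Existing learning guarantees count the randomness of this estimate as an error. We ask instead for how many iterations it prevents the algorithm from overfitting its $m$ outer samples. For smooth non-convex problems with non-vanishing outer gradients, a small estimation distance and $d\ge 30m$, the worst-case answer is, up to logarithmic factors,

$$T_\star=\frac{m}{\Pr[\chi_b^2\ge \ln(m^2/d)]}.$$

Before this horizon, the outer generalization error is small for every inner function and every step size sequence. After it, SCGD and SCSC overfit on a problem with absolute Lipschitz and smoothness constants. For $d\le m^2$, two directions therefore protect the sample for $m/\sqrt d$ epochs, while $\ln(m^2/d)$ directions remove the protection. The formula holds for Gaussian directions and for directions uniform in a ball, with one exception: a single direction from a ball gives no protection. Consequently, a more accurate gradient estimate can raise the population risk by a constant.

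## 1 Introduction

Stochastic compositional optimization (SCO) minimizes

$$F(w)=f(g(w)),\qquad f(v)=\mathbb E_{\bar z}[f_{\bar z}(v)],\qquad g(w)=\mathbb E_z[g_z(w)], \tag{1}$$

where $g_z:\mathbb R^p\to\mathbb R^d$ and $f_{\bar z}:\mathbb R^d\to\mathbb R$. Two standard algorithms are SCGD [2] and SCSC [3]. Their generalization was first studied by Yang et al. [4] through algorithmic stability.

Chen, Chen and Gu [1] extended that study to outer, inner and full black-box variants. Their generalization term has the same order as for exact gradients and does not involve the number $b$ of directions. Their optimization term decreases with $b$, so they conclude that more directions give a better guarantee. Outside SCO, stability bounds for zeroth-order methods likewise match those of first-order methods [5, 6]. In the non-convex case these arguments need a small total step size, because the stability bound grows exponentially with it.

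An exact gradient can reveal which sample produced it. A random estimate may hide that information, whatever the step size. Known results do not quantify this effect. The estimate is not differentially private [7]. Blanc [8] proved that adaptive queries to random subsamples generalize when each has few possible answers, but a gradient estimate is a real vector in high dimension. We determine how long the effect lasts in the outer black-box setting of [1]. The contributions are as follows.

- *A guarantee without step size restrictions.* After $T$ iterations, the outer generalization error is $\tilde O(\sqrt{T/T_\star}+m^{-1/2})$. This holds for every algorithm that accesses the outer sample only through the gradient estimates.
- *Overfitting at the same horizon.* SCGD and SCSC themselves overfit after $\tilde O(T_\star)$ iterations. A smooth inner function can make them store each estimate and recover the training set.
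- *A non-monotone effect of the number of directions.* With the directions of [1], the horizon is $m$ for $b=1$, is $m^2/\sqrt d$ for $b=2$, and returns to order $m$ at $b=\ln(m^2/d)$.

## 2 Preliminaries

The training set $S$ consists of independent samples $z_1,\dots,z_n$ and $\bar z_1,\dots,\bar z_m$. Let $g_S,f_S$ be the empirical means and $F_S=f_S\circ g_S$. The generalization error decomposes as

$$F(w)-F_S(w)=\underbrace{f(g(w))-f_S(g(w))}_{\Delta(w)}+f_S(g(w))-f_S(g_S(w)).$$

We study the *outer generalization error* $\Delta$. It is the whole generalization error when $g_z$ does not depend on $z$.

The outer gradient is estimated by

$$\tilde\nabla f_{\bar z}(v)=\frac1b\sum_{l=1}^b\frac{f_{\bar z}(v+\mu u_l)-f_{\bar z}(v)}{\mu}\,u_l. \tag{2}$$

The $u_l$ are fresh i.i.d. directions, either standard Gaussian or uniform in the ball of radius $\sqrt{d+2}$. Both laws have identity covariance. The second is the law used in [1], up to a rescaling of $\mu$ and the step sizes.

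**Algorithm 1** (Outer black-box SCGD / SCSC). Start from $v_1$ and $w_0=w_1$. For $t=1,\dots,T-1$:

1. Draw $i_t\in[n]$ and $j_t\in[m]$ uniformly and independently.
2. Set $v_{t+1}=(1-\beta)v_t+\beta g_{z_{i_t}}(w_t)$. For SCSC, add $(1-\beta)\big(g_{z_{i_t}}(w_t)-g_{z_{i_t}}(w_{t-1})\big)$.
3. Set $Y_t=\tilde\nabla f_{\bar z_{j_t}}(v_{t+1})$ and $w_{t+1}=w_t-\eta_t\nabla g_{z_{i_t}}(w_t)Y_t$.

The output is $w_T$. We call $Y_t$ the $t$-th *message*.

**Definition 1.** A *message algorithm* repeatedly chooses a point $v$ and receives $\tilde\nabla f_{\bar z_j}(v)$ for a fresh uniform index $j$. Its points and its output $A(S)\in\mathcal W$ are functions of the earlier messages and of auxiliary variables independent of the outer sample, the indices $j$ and the directions.

Algorithm 1 is a message algorithm, with the inner sample among its auxiliary variables.

**Assumption 1.** Each $f_{\bar z}$ is $B$-Lipschitz and has a $B$-Lipschitz gradient. Moreover, $|f_{\bar z}(g(w))|\le B$ for all $w\in\mathcal W$.

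**Assumption 2.** For some $\sigma\in(0,1]$, $\|\nabla f_{\bar z}(v)\|\ge\sigma B$ for every $\bar z$ and every point $v$ that the algorithm can choose.

**Assumption 3.** Each $g_z$ is $B$-Lipschitz and has a $B$-Lipschitz Jacobian.

**Remark 1.** Our error bound depends on $\sigma$ only through $\ln(1/\sigma)$. For instance, the cross-entropy loss on logits in $[-R,R]^d$ has $\ln(1/\sigma)=O(1+R)$. The upper bound does not use Assumption 3, and the lower bound holds in spite of it.

Throughout, $m$ exceeds an absolute constant, $d\ge30m$, and $1\le b\le d$. High dimension is the relevant regime. If $g$ takes values in a ball of radius $R\ge1$, a covering argument bounds $\mathbb E\sup_w|\Delta(w)|$ by $O(B\sqrt{d\ln(Rm)/m})$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Main Results

Define

$$h=\max\{0,\ln(m^2/d)\},\qquad q=\Pr[\chi_b^2\ge h],\qquad T_\star=m/q, \tag{3}$$

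except that $q=1$ for ball directions with $b=1$. Table 1 compares the results with earlier bounds. The proofs are in Appendices C and D.

**Table 1:** Generalization in the $m$ samples of a smooth non-convex black-box loss.

| Algorithm | Step sizes | Generalization error |
|---|---|---|
| Outer black-box SCGD/SCSC ([1], Thm. 4) | $c/t$, with $c$ limited by smoothness | $O(T^{1/2}\ln T/m)$ |
| Zeroth-order SGD [5] | $O(a\sqrt{b/d}/t)$, with $a$ fixed | $O(T^{a/(a+1)}/m)$ |
| Any message algorithm (Thm. 1, with Assumption 2) | arbitrary | $\tilde O(\sqrt{T/T_\star}+m^{-1/2})$ |
| Outer black-box SCGD/SCSC (Thm. 2) | constant, from $\tilde\Theta(1/T)$ to $\tilde\Theta(1/\sqrt T)$ | $\Omega(1)$ once $T\ge CT_\star\ln^3(dT)$ |

### 3.1 Learning Guarantee before the Horizon

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\mu\le(\sigma/d)^{C}$. Every message algorithm that receives at most $T$ messages satisfies*

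$$\mathbb E|\Delta(A(S))|\le CB\left(\sqrt{\frac{T}{T_\star}}\,\ln^{3/2}\frac m\sigma+\frac1{\sqrt m}\right).$$

**Remark 2.** The first two rows of Table 1 rely on small steps and hold equally for exact gradients. Theorem 1 relies only on the randomness of (2). It places no condition on $\eta_t$, $\beta$, $p$ or the regularity of the inner function.

### 3.2 Overfitting after the Horizon

**Theorem 2.** *There are absolute constants $B,\sigma,K,C$ with the following property. Let $L=\ln(dT)$, and suppose that*

$$T\ge CT_\star L^3,\qquad \frac{KL}{T}\le\eta\le\frac1{\sqrt{T\ln m}}.$$

*Then there is a problem satisfying Assumptions 1–3, with a deterministic inner function on $\mathcal W=\mathbb R^p$ and $p\le(dT)^C$, for which the following holds. Run outer black-box SCGD or SCSC with $\eta_t=\eta$, $w_1=0$, $v_1=g(0)$, any $\beta\in(0,1]$ and any $0<\mu\le1/(dT)$. With probability at least $1-C/\ln m$,*

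$$F(w_T)-F_S(w_T)\ge1\qquad\text{and}\qquad F(w_T)\ge F(w_1)+1.$$

The excess risk is therefore also at least one. The total step size here is larger than [1] allows, so the theorem does not contradict the bounds stated there.

**Remark 3.** Let $d\le m^2$. Up to logarithmic factors, Theorems 1 and 2 give the following number $T_\star/m$ of safe epochs.

| Directions | Safe epochs |
|---|---|
| $b=1$, ball | $1$ |
| $b=1$, Gaussian; or any fixed $b\ge2$ | $m/\sqrt d$ |
| $b=\lambda h\ge2$ with fixed $\lambda\in(0,1)$ | $(m/\sqrt d)^{\,1-\lambda+\lambda\ln\lambda}$ |
| $b\ge h$ | $1$ |

The protection disappears once $d\,e^b\ge m^2$. At $b=h$, the estimate is still very noisy: its mean squared relative error is of order $d/b$.

**Remark 4.** The following heuristic explains (3). For a linear function with unit gradient $\gamma$, the vector $X=bY$ satisfies $\langle X,\gamma\rangle=R^2$, where $R^2$ is approximately $\chi_b^2$. It also satisfies $\|X\|^2\approx d\langle X,\gamma\rangle$ with relative error about $d^{-1/2}$.

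A wrong candidate orthogonal to $\gamma$ passes this check with probability about $d^{-1/2}e^{-R^2/2}$. That is below $1/m$ when $R^2\ge h$. Thus $q$ is the fraction of messages that identify their sample. With one ball direction, the check has relative error about $1/d$, so a typical message already does so.

## 4 Applications

Definition 1 covers more than Algorithm 1. Full black-box SCGD and SCSC are message algorithms when the two layers use independent directions. For $g(w)=w$, so is any optimizer driven by (2), including zeroth-order SGD with momentum, clipping or Adam-type scaling.

**Corollary 1.** *Let $b=2$ and $d\le m^2$. Under the conditions of Theorem 1, each of these algorithms satisfies, for arbitrary step sizes,*

$$\mathbb E|\Delta(A(S))|\le CB\left(\frac{d^{1/4}\sqrt T}{m}\ln^{3/2}\frac m\sigma+\frac1{\sqrt m}\right).$$

The next result compares two runs that differ only in the number of directions.

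**Corollary 2.** *Use ball directions, with $d=30m$, $T=\lceil m^{5/4}\rceil$, $\eta_t=KL/T$ and $0<\mu\le m^{-C}$. Let $w_T^{(b)}$ be the output of outer black-box SCSC with $b$ directions, initialized as in Theorem 2. If $b=1$ or $\ln m\le b\le d$, there is a problem satisfying Assumptions 1–3 with absolute constants on which*

$$\mathbb E F(w_T^{(b)})\ge\mathbb E F(w_T^{(2)})+\tfrac12.$$

## 5 Conclusions

An outer black box delays overfitting of the outer sample until time $T_\star$, and in the worst case no longer, up to logarithmic factors. Additional directions reduce the variance of the estimate only in proportion to $1/b$, yet logarithmically many eliminate the delay.

Our lower bound is a worst-case non-convex construction in exact arithmetic. We have not shown that the rate $\sqrt{T/T_\star}$ is optimal below the horizon. The upper bound does not cover large $\mu$, vanishing outer gradients, or the inner sample.

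## A Notations

| Notation | Description |
|---|---|
| $U$ | the $d\times b$ matrix with columns $u_1,\dots,u_b$ |
| $Y(\gamma)=UU^\top\gamma/b$ | the message of a linear function with gradient $\gamma$ |
| $x=y\pm a$ | $\lvert x-y\rvert\le a$ |
| $\kappa$ | a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$ |
| $\mathrm{TV}$ | total variation distance |

## B Lemmas

We use the standard fact that a coordinate of a uniform unit vector in $\mathbb R^k$, $k\ge2$, has density

$$c_k(1-x^2)^{(k-3)/2},\qquad \sqrt k/5\le c_k\le\sqrt k. \tag{4}$$

**Lemma 1.** *Both direction laws have the following properties.*

*(a) The density of one coordinate is at most $e^{3/d}$ times the standard normal density. The joint density of two coordinates is at most $e^{-(x^2+x'^2)/4}$.*

*(b) Let $b\le C_1\ln m$ for an absolute constant $C_1$, and put $\epsilon=C\sqrt{\ln m/d}$. One can write $u_l=\varrho_l\xi_l$, with $\xi_l$ independent standard Gaussian vectors, so that with probability at least $1-m^{-3}$,*

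$$\max_l|\varrho_l-1|\le\epsilon,\qquad \|U^\top U/d-I\|\le\epsilon.$$

*(c) We have $q\ge1/m$, and $q\ge c$ if $b\ge h$. Also, $\Pr[\chi_b^2\ge h+3]\ge c\Pr[\chi_b^2\ge h]$.*

**Proof.** (a) Only the ball needs an argument. One coordinate has density $k_d(1-y)^{(d-1)/2}$, where $y=x^2/(d+2)$ and $k_d\le(2\pi)^{-1/2}$. The logarithm of its ratio to the normal density is at most $\frac32y-\frac{d-1}4y^2\le3/d$. Two coordinates have density

$$\frac{d}{2\pi(d+2)}\Big(1-\frac{x^2+x'^2}{d+2}\Big)^{(d-2)/2},$$

which gives the second bound.

(b) Take $\varrho_l=1$ for Gaussian directions. For the ball, take $\varrho_l=\sqrt{d+2}\,V_l^{1/d}/\|\xi_l\|$, with independent $V_l$ uniform on $[0,1]$. All singular values of a $d\times b$ standard Gaussian matrix equal $\sqrt d\pm(\sqrt b+x)$ with probability at least $1-2e^{-x^2/2}$ [15]. The same then holds for its column norms. Take $x=3\sqrt{\ln m}$, and note that all $V_l\ge m^{-5}$ except with probability at most $bm^{-5}$.

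(c) Use $h\le\ln m$, $\inf_b\Pr[\chi_b^2\ge b]>0$, and Mills' bounds

$$\frac{e^{-x^2/2}}{1+x}\le\int_x^\infty e^{-y^2/2}\,dy\le\frac{Ce^{-x^2/2}}{1+x}\qquad(x\ge0). \tag{5}$$

These give the first two claims, and the third for $b=1$. For $b\ge2$, shifting the argument by $3$ multiplies the $\chi_b^2$ density by at least $e^{-3/2}$. ∎

**Lemma 2.** *Suppose $|f_{\bar z}(g(w))|\le1$. For a point $v$ that the algorithm can choose, let $P_j$ be the law of $\tilde\nabla f_{\bar z_j}(v)$. Suppose that always $\int\max_j dP_j\le\mathcal S$. Then every message algorithm with at most $T$ messages satisfies*

$$\mathbb E|\Delta(A(S))|\le\frac{16\sqrt{T\mathcal S}}m+\frac5{\sqrt m}.$$

**Proof.** Condition on $S$ and the auxiliary variables. At a given round, let $P=\frac1m\sum_jP_j$ and $\pi_j=\frac1m\,dP_j/dP$. Since $\sum_j\pi_j=1$,

$$\frac1m\sum_j\mathbb E_P\pi_j^2\le\frac1m\mathbb E_P\max_j\pi_j\le\frac{\mathcal S}{m^2}. \tag{6}$$

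Compare the actual run with the run whose indices are uniform on $[m]\setminus\{j\}$. The likelihood ratio of the second message sequence to the first is the martingale

$$M_t=\prod_{s\le t}\frac{1-\pi_{j,s}(Y_s)}{1-1/m}.$$

Each factor has conditional mean one and conditional variance at most $4\mathbb E_P\pi_{j,s}^2$. Let $\tau$ be the first time that $M_t>2$, or $T$ if there is none. Then $(1-M_T)_+\le|M_\tau-1|$. Hence the distance between the two runs satisfies

$$\mathrm{TV}_j=\mathbb E(1-M_T)_+\le\big(\mathbb E(M_\tau-1)^2\big)^{1/2}\le4\Big(\sum_t\mathbb E\pi_{j,t}^2\Big)^{1/2}.$$

These expectations refer to the actual run, which does not depend on $j$. By (6), the average of $\mathrm{TV}_j$ over $j$ is at most $4\sqrt{T\mathcal S}/m$.

Let $\psi_j(w)=f(g(w))-f_{\bar z_j}(g(w))\in[-2,2]$, so that $\Delta=\frac1m\sum_j\psi_j$. Let $\Delta_{-j}=\Delta-\psi_j/m$, and let $\mathrm{cl}$ denote clipping to $[-1,1]$. Then

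$$|\Delta|\le\Delta\,\mathrm{cl}(\sqrt m\Delta)+\frac1{\sqrt m}\le\frac1m\sum_j\psi_j\,\mathrm{cl}(\sqrt m\Delta_{-j})+\frac5{\sqrt m}.$$

At the output of the run without $j$, the $j$-th summand has mean zero, because that output and the function $\Delta_{-j}$ are independent of $\bar z_j$. At the actual output, its mean is therefore at most $4\,\mathbb E\,\mathrm{TV}_j$. Averaging over $j$ completes the proof. ∎

**Lemma 3.** *Let $f$ have a $1$-Lipschitz gradient, and let $\gamma=\nabla f(v)$ satisfy $\sigma\le\|\gamma\|\le1$. If $\mu\le(\sigma/d)^C$, then $\mathrm{TV}(\tilde\nabla f(v),Y(\gamma))\le Cd^{-2}$.*

**Proof.** We absorb the finite-difference error into a small change of $U$. Put $s=U^\top\gamma$. Then $b\tilde\nabla f(v)=Us+E$, where

$$E=\sum_lu_l\,\omega(u_l),\qquad \omega(u)=\frac{f(v+\mu u)-f(v)}\mu-\langle\gamma,u\rangle.$$

Smoothness gives $|\omega(u)|\le\mu\|u\|^2/2$ and $\|\nabla\omega(u)\|\le\mu\|u\|$.

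Let $N=(d/\sigma)^2$ and $\mathcal U=\{\|U\|_F\le N,\ \|s\|\ge1/N\}$. By Markov's inequality and Lemma 1(a), $\Pr[U\notin\mathcal U]\le Cd^{-2}$. On $\mathcal U$, define

$$x=\sqrt{1+\frac{\langle E,\gamma\rangle}{\|s\|^2}}-1,\qquad a=\frac{E-xUs}{(1+x)\|s\|^2},\qquad \psi(U)=as^\top.$$

Since $\langle Us,\gamma\rangle=\|s\|^2$, we have $\langle a,\gamma\rangle=x$. Thus $U'=U+\psi(U)$ satisfies

$$U'U'^\top\gamma=(1+x)(Us+a\|s\|^2)=Us+E. \tag{7}$$

Consider the norm on functions on $\mathcal U$ given by the supremum plus the Lipschitz constant. It is submultiplicative. It is at most $N^C$ for $s$, $Us$ and $\|s\|^{-2}$, and at most $\mu N^C$ for $E$. Hence it is at most $\mu N^{C}$ for $x$, $a$ and $\psi$, after enlarging $C$. The condition on $\mu$ makes this at most $\varepsilon=d^{-4}$, and in particular $x$ is well defined.

By Kirszbraun's theorem and projection onto a ball, extend $\psi$ to $\mathbb R^{d\times b}$ with supremum and Lipschitz constant at most $\varepsilon$. The map $U\mapsto U'$ is then a bi-Lipschitz bijection with Jacobian at least $(1-\varepsilon)^{bd}$ almost everywhere. If $p_U$ denotes the density of $U$, a change of variables gives

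$$1-\mathrm{TV}(U',U)\ge(1-\varepsilon)^{bd}\,\mathbb E\min\{1,p_U(U')/p_U(U)\}.$$

For Gaussian directions, the density ratio is at least $1-\varepsilon\|U\|_F-\varepsilon^2$. For ball directions, it equals one unless a column is within $\varepsilon$ of the boundary, which has probability at most $bd\varepsilon$. Thus $\mathrm{TV}(U',U)\le Cd^{-2}$. Together with (7), this proves the lemma. ∎

## C Proof of the Learning Guarantee

**Lemma 4.** *There is a measure $\Lambda$ on $\mathbb R^d$, of mass at most $Cmq\ln^3(m/\sigma)$, with the following property. Whenever $\sigma\le\|\gamma\|\le1$, the law of $Y(\gamma)$ is at most $\Lambda+\Lambda_\gamma$ for some measure $\Lambda_\gamma$ of mass at most $Cq$.*

**Proof.** If $q\ge c$, take $\Lambda=0$. We may therefore assume that $b<h\le\ln m$, and that $b\ge2$ for ball directions. It suffices to treat $X=bY(\gamma)$. Write

$$e=\gamma/\|\gamma\|,\qquad s=U^\top e,\qquad R=\|s\|,\qquad \hat s=s/R,\qquad Q=\|U\hat s\|^2.$$

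The cosine of the angle between $X$ and $e$, and the logarithm of $\|X\|$, are

$$\alpha=R/\sqrt Q,\qquad \lambda=\ln\big(\|\gamma\|R\sqrt Q\big). \tag{8}$$

Let $\mathcal G$ be the event that $\|U^\top U/d-I\|\le\epsilon$ and $m^{-3}\le R\le\sqrt h$. For ball directions, also require $|\hat s_1|\ge m^{-3}$ and $(1-\hat s_1^2)^{1/2}\ge m^{-3}$.

By Lemma 1(a), the density of $s$ is at most $e^3$ times the standard Gaussian density. Under the Gaussian law, $\hat s$ is uniform and independent of $R$, and $R$ has density

$$k_b(R)=R^{b-1}e^{-R^2/2}/Z_b,\qquad Z_b=\int_0^\infty x^{b-1}e^{-x^2/2}\,dx.$$

Lemma 1 and (4) therefore give $\Pr[\mathcal G^c]\le Cq$. Let $\Lambda_\gamma$ be the law of $X$ restricted to $\mathcal G^c$.

**1) The density of $(R,Q)$ on $\mathcal G$.** We claim that it is at most

$$C\,d^{-1/2}(\ln m)^{3/2}\,k_b(R). \tag{9}$$

Let $u_l^\perp$ be the component of $u_l$ orthogonal to $e$, and let $Z=\sum_{l\ge2}\hat s_lu_l^\perp$. Then

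$$Q=R^2+\|\hat s_1u_1^\perp+Z\|^2.$$

For Gaussian directions, the last term is $\chi^2_{d-1}$ conditionally on $s$. Its density is at most $Cd^{-1/2}$, which proves (9).

For ball directions, on $\mathcal G$ every $a\in\mathbb R^b$ satisfies

$$\Big\|\sum_la_lu_l^\perp\Big\|^2=\|Ua\|^2-\langle s,a\rangle^2\ge d\|a\|^2/4.$$

In particular,

$$\|u_1^\perp\|\ge\sqrt d/2,\qquad \|Z\|\ge\sqrt{d(1-\hat s_1^2)}/2.$$

Condition on everything except the direction of $u_1^\perp$, which is uniform in $e^\perp$. These two inequalities do not involve that direction. Moreover, $Q$ is a constant plus $2|\hat s_1|\|u_1^\perp\|\|Z\|$ times a coordinate of that direction. When the inequalities hold, (4) bounds the conditional density of $Q$ by

$$\frac{2}{\sqrt d\,|\hat s_1|\sqrt{1-\hat s_1^2}}.$$

Now dominate the law of $s$ by the Gaussian law and average over $\hat s$. By (4) and $b\ge2$, the average is at most

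$$C\sqrt{b/d}\int\frac{dx}{|x|(1-x^2)}\le C\sqrt{b/d}\,\ln m,$$

where the integral runs over the values of $\hat s_1$ allowed by $\mathcal G$. This proves (9).

**2) Comparison with a fixed measure.** Let $\nu$ be the measure on $\mathbb R^d\setminus\{0\}$ with uniform direction and Lebesgue-distributed log-norm. The map (8) from $(R,Q)$ to $(\alpha,\lambda)$ is injective, with Jacobian $Q^{-3/2}$. By (9), the density of $(\alpha,\lambda)$ on $\mathcal G$ is at most $Cd(\ln m)^{3/2}k_b(R)$.

Under $\nu$, the density at the same point is

$$c_d(1-\alpha^2)^{(d-3)/2}\ge c\sqrt d\,e^{-R^2/2},$$

because $d\alpha^2=R^2(1\pm2\epsilon)$ and $R^2\le\ln m$.

Both $\nu$ and the law of $X$ restricted to $\mathcal G$ are invariant under rotations fixing $e$. The density of the latter with respect to $\nu$ is therefore at most

$$C(\ln m)^{3/2}\sqrt d\,h^{(b-1)/2}/Z_b.$$

On the other hand, (5) and $e^{-h/2}=\sqrt d/m$ give

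$$q=\int_{\sqrt h}^\infty k_b(x)\,dx\ge\frac{h^{(b-1)/2}}{Z_b}\cdot\frac{\sqrt d}{m(1+\sqrt h)}.$$

So the density with respect to $\nu$ is at most $Cmq\ln^2m$.

Finally, on $\mathcal G$ we have $\sigma m^{-3}\sqrt{d/2}\le\|X\|\le\sqrt{2dh}$. This shell does not depend on $\gamma$ and has $\nu$-measure at most $C\ln(m/\sigma)$. Take $\Lambda$ to be $Cmq\ln^2m$ times the restriction of $\nu$ to the shell. ∎

**Proof of Theorem 1.** Dividing the outer functions by $B$, we may assume $B=1$. By Lemmas 3 and 4, each message law $P_j$ is at most $\Lambda$ plus a measure of mass at most $Cq+Cd^{-2}\le Cq$. Thus

$$\int\max_j dP_j\le\Lambda(\mathbb R^d)+Cmq\le Cmq\ln^3(m/\sigma).$$

Apply Lemma 2 and substitute $T_\star=m/q$. ∎

## D Proof of Overfitting

Let $e_0,e_1,\dots,e_{2m}$ be distinct coordinate vectors of $\mathbb R^d$. Write $\mathbb E_i$ for expectation when the message is $Y=Y(e_i)$.

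**Lemma 5.** *For each $j\in[2m]$ there is a smooth $\phi_j:\mathbb R^d\to[-1,1]$, with $\phi_j(0)=0$ and first and second derivatives bounded by $d^C$, such that:*

*(a) under $Y(e_j)$, we have $\phi_j\ge0$ almost surely and $\mathbb E_j\phi_j\ge c_1q$ for an absolute constant $c_1>0$;*

*(b) for $i\ne j$, we have $\mathbb E_i\phi_j=0$ and $\mathbb E_i\phi_j^2\le Cq\ln m/m$.*

**Proof.** Let $X=bY$. Each function below is odd in $X_j$ and nonnegative when $X_j\ge0$. Under $Y(e_j)$ we have $X_j=\sum_lu_{l,j}^2\ge0$. Under $Y(e_i)$ with $i\ne j$, negating coordinate $j$ of every direction negates only $X_j$. This proves the nonnegativity and the zero mean. It remains to prove the two moment bounds.

**1) Many directions.** Let $b>C_1\ln m$, and take $\phi_j=\kappa(-2X_j/b)-\kappa(2X_j/b)$. By Lemma 1(a), the products $u_{l,i}u_{l,j}$ are uniformly subexponential. For large $C_1$, Bernstein's inequality gives $X_j/b=\mathbf 1\{i=j\}\pm\frac14$ with probability at least $1-1/m$. Both bounds follow, since $q\ge c$.

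**2) Few directions.** Let $b\le C_1\ln m$, excluding the case of one ball direction. With $\tau=\|X\|^2/(d+2)$ and $\epsilon$ from Lemma 1(b), set

$$\phi_j=\Big(1-\kappa\Big(\frac{\tau-h}2\Big)\Big)\left[\kappa\Big(\frac{(X_j/\tau-1)^2}{25\epsilon^2}\Big)-\kappa\Big(\frac{(X_j/\tau+1)^2}{25\epsilon^2}\Big)\right]. \tag{10}$$

This vanishes for $\tau\le h+1$, so it is smooth with polynomially bounded derivatives.

Let $R_i^2=\sum_l\xi_{l,i}^2\sim\chi_b^2$. Except with probability $Cm^{-3}$, the event of Lemma 1(b) holds and $R_i,R_j\le C\sqrt{\ln m}$. Since $q\ge1/m$, this exceptional probability does not affect either bound. Outside it, the message $Y(e_i)$ has $\tau=R_i^2(1\pm5\epsilon)$.

If $i=j$, then also $X_j/\tau=1\pm3\epsilon$. Hence $\phi_j=1$ whenever $R_j^2\ge h+3$, and Lemma 1(c) gives (a).

If $i\ne j$, then $X_j=R_i\zeta\pm3\epsilon R_iR_j$, where $\zeta=\sum_l\xi_{l,i}\xi_{l,j}/R_i$ is standard normal and independent of $R_i$. Thus $\phi_j\ne0$ requires

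$$R_i^2\ge h,\qquad |\zeta|=R_i\pm C\ln m/\sqrt d.$$

The probability of this is at most $Cq\,e^{-h/2}\ln m/\sqrt d\le Cq\ln m/m$.

**3) One ball direction.** Use (10) with $0$ in place of $h$ and with $\epsilon=6\ln m/d$. Except with probability $m^{-3}$, we have $\|u_1\|^2/(d+2)=1\pm\epsilon$. Then

$$\tau=u_{1,i}^2(1\pm\epsilon),\qquad X_j/\tau=(u_{1,j}/u_{1,i})(1\pm2\epsilon).$$

For $i=j$, this gives $\phi_j=1$ when $u_{1,j}^2\ge3$, an event of probability at least $c$. For $i\ne j$, the ratio $u_{1,j}/u_{1,i}$ is standard Cauchy by rotation invariance. Hence $\phi_j\ne0$ has probability at most $C\epsilon+m^{-3}\le C\ln m/m$. ∎

**Proof of Theorem 2.**

**1) The outer functions.** Let $\mathcal C$ be a coordinate subspace of dimension $23m$ orthogonal to $e_0,\dots,e_{2m}$, and let $\Pi$ be the projection onto it. Choose unit vectors $E_I\in\mathcal C$, indexed by $I\subseteq[2m]$, with $|\langle E_I,E_{I'}\rangle|\le\frac12$ for $I\ne I'$. Normalized random sign vectors work, since Hoeffding's inequality bounds the failure probability by $16^me^{-23m/8}<1$. Each $E_{I'}$ has distance at least $\sqrt3/2$ from the line spanned by any other $E_I$.

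Let $\bar z=0$ with probability $\frac12$, and otherwise let $\bar z$ be uniform on $[2m]$. Define

$$f_0(v)=\langle e_0,v\rangle,\qquad f_j(v)=\langle e_j,v\rangle+200\sum_{I\not\ni j}\kappa\big(16\|\Pi v-E_I\|^2\big).$$

The bumps have disjoint supports. So the Lipschitz and smoothness constants are absolute, and every gradient has norm at least one. Near $E_I$, the labels in $[2m]\setminus I$ pay a penalty of $200$.

**2) The inner function.** Put $\eta_0=KL/T$ and $\delta=(dT)^{-6}$. The parameter is $w=(\theta,x,y)$. It consists of a clock $\theta\in\mathbb R$, registers $x_r\in\mathbb R^d$ for integers $|r|\le1/\delta$, and a vector $y\in\mathcal C$.

Cell $r$ is the interval of length $\delta$ centered at $r\delta$. Let $\chi_r$ be a smooth bump supported in this cell and equal to one except within $\delta^2$ of its endpoints, with first and second derivatives at most $C\delta^{-4}$.

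With $\omega=c_1q/m$ and an amplitude $a_1>0$ to be chosen, define

$$\Sigma_j(x)=\sum_r\phi_j\Big(-\frac{x_r}{\eta a_1}\Big),\qquad k_j(x)=\kappa\Big(\frac{2\eta_0\Sigma_j(x)}{\omega}\Big),$$

$$\Psi(x)=\sum_IE_I\prod_{j\in I}(1-k_j(x))\prod_{j\notin I}k_j(x).$$

We also use the following objects:

- a smooth function $P$ with $0\le P'\le1$, $P(s)=s$ on $[-10,10]$, and $P'=0$ outside $[-11,11]$;
- the bounded map $N(x)=x/\sqrt{1+\|x\|^2}$;
- the gate $G(\theta)=1-\kappa(\theta/4)$, which is zero for $\theta\le2$ and one for $\theta\ge4$;
- the rays $\mathcal R_I=\{sE_I:s\ge1\}$.

For a second amplitude $a_2>0$, set

$$\begin{aligned}g(w)={}&-\frac{\eta_0}{\eta}\Big[P(\theta)+P\big(\tfrac12(\|y\|-a_2)_+^2\big)+a_2G(\theta)\langle N(y),\Psi(x)\rangle\Big]e_0\\&+a_1\sum_r\chi_r(\theta)N(x_r)+\sum_I\kappa\big(16\,\mathrm{dist}(y,\mathcal R_I)^2\big)E_I.\end{aligned} \tag{11}$$

Call the two terms multiplied by $a_1$ and $a_2$ the *small terms*. The vector $\Psi$ is a convex combination of unit vectors, and its first and second partial derivatives in the $k_j$ have norm at most $4$. Hence we can choose first $a_1$ and then $a_2$ as fixed negative powers of $dT$, so that the small terms and their first and second derivatives have norm at most $(dT)^{-3}$. These powers do not depend on $K$, since $1/T\le\eta_0\le\eta\le1$.

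The squared distance to a convex set has a $2$-Lipschitz gradient, and the tubes around the rays are disjoint. So the remaining terms of (11) are bounded, Lipschitz and smooth with absolute constants. Assumptions 1–3 follow. Moreover, $g(0)=0$, $F(0)=0$, and

$$|\langle e_j,g(w)\rangle|\le23\qquad(0\le j\le2m). \tag{12}$$

**3) An idealized run.** Let $I_S$ be the set of nonzero labels in $S$, and let $\rho$ be the fraction of zero labels. Condition on a sample with $\rho\in[\frac13,\frac23]$, which fails with probability at most $2e^{-cm}$.

We first analyze the recursion $w_{t+1}=w_t-\eta\nabla g(w_t)Y_t$ with the i.i.d. messages $Y_t=Y(e_{\bar z_{j_t}})$, built from the algorithm's indices and directions. Step 7 shows that the actual run coincides with it. Let

$$D_t=\langle e_0,Y_t\rangle,\qquad D_t'=\langle E_{I_S},Y_t\rangle.$$

These have means $\rho$ and $0$, and bounded second moments. Each of the finitely many events excluded below has probability at most $C/\ln m$.

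**4) The clock and the registers.** The clock increment is $\eta_0P'(\theta_t)D_t$, plus a contribution of size at most $2\eta(dT)^{-3}\|Y_t\|$ from the small terms. Since $\eta^2T\le1/\ln m$, the inequalities of Kolmogorov and Markov let us assume that

$$\theta_t=\rho\eta_0\sum_{s<t}P'(\theta_s)\pm0.1\qquad\text{for all }t\le T.$$

Write $\bar t=\rho\eta_0(t-1)$. Then $\theta_t=\bar t\pm0.1$ while $\bar t\le9$, and $\theta_t\ge8$ afterwards. Consequently:

- the clock lies in a cell when $\bar t\le0.8$, and in no cell when $\bar t>1.2$;
- the gate is zero when $\bar t\le1.9$, and one when $\bar t\ge4.1$.

The set $\mathcal T$ of times spent in cells therefore has $|\mathcal T|\ge1/\eta_0$ and is contained in $[1,\lceil4/\eta_0\rceil]$.

Next we show that no cell is visited twice. Given the label $i$ and all directions except $u_1$, the variable $bD_t$ is a constant plus $u_{1,0}u_{1,i}$. By Lemma 1(a), this product lies in any Borel set $J$ with probability at most $C\sqrt{|J|}$. For $i\ne0$, split according to whether $|u_{1,i}|\le\sqrt{|J|}$. For $i=0$, use that the square has density at most $Cx^{-1/2}$.

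Hence each step of the free walk $\eta_0\sum_{s<t}D_s$ lands in a prescribed set $J$ with conditional probability at most $C\sqrt{b|J|/\eta_0}$. The previously visited cells and the $\delta^2$-neighborhoods of all cell endpoints have total length at most $CT\delta$. By a union bound, the free walk avoids them at every step, except with probability at most $CT^2\sqrt{d\delta}\le1/m$.

On this event, the clock equals the free walk while the gate is zero, because all $\chi_r'$ vanish at the visited points. The Jacobian of $N$ at zero is the identity. So each $t\in\mathcal T$ writes exactly $-\eta a_1Y_t$ into an empty register. Since $\phi_j(0)=0$, after the last such time

$$\Sigma_j(x)=\sum_{t\in\mathcal T}\phi_j(Y_t).$$

**5) The registers identify the sample.** Let $\bar\phi_j=\mathbb E[\phi_j(Y_t)\mid S]$. By Lemma 5, $\bar\phi_j=0$ for $j\notin I_S$ and $\bar\phi_j\ge\omega$ for $j\in I_S$. The second moment of $\phi_j(Y_t)$ is at most $\bar\phi_j+C\omega\ln m$.

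The event $\{t\in\mathcal T\}$ is predictable. Thus

$$\sum_{t\le\lceil4/\eta_0\rceil}\mathbf 1\{t\in\mathcal T\}\big(\phi_j(Y_t)-\bar\phi_j\big)$$

is a martingale sum with increments bounded by $2$ and predictable variance at most $V=C\max\{\bar\phi_j,\omega\}\ln m/\eta_0$. Freedman's inequality [16] bounds the probability that its absolute value exceeds $a$ by $2\exp(-a^2/(2V+4a))$.

Take $a=\max\{\bar\phi_j,\omega\}/(4\eta_0)$. The probability is at most $2\exp(-c\omega/(\eta_0\ln m))\le m^{-2}$, because

$$\frac{\omega}{\eta_0}=\frac{c_1T}{KLT_\star}\ge C\ln^2m.$$

Here the constant in the condition $T\ge CT_\star L^3$ is chosen after $K$. A union bound over $j$ gives

$$\Sigma_j(x)\ge\frac{3\omega}{4\eta_0}\quad(j\in I_S),\qquad \Sigma_j(x)\le\frac{\omega}{4\eta_0}\quad(j\notin I_S).$$

Therefore $\Psi(x)=E_{I_S}$ and $\nabla\Psi(x)=0$ before the gate opens. The registers never change again.

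**6) Amplification.** Until the gate opens, $y_t=0$. Afterwards, every $y$-gradient in (11) at a point on the line spanned by $E_{I_S}$ is parallel to that line. Thus $y_t=s_tE_{I_S}$. As long as $s_t\ge-a_2$,

$$s_{t+1}-s_t=\max\{a_2,s_t\}\,\varepsilon_t,\qquad \varepsilon_t=\eta_0A_tD_t+\eta A_t'D_t',$$

where

$$A_t=\frac{P'\big(\frac12(s_t-a_2)_+^2\big)(s_t-a_2)_++a_2G(\theta_t)(1+s_t^2)^{-3/2}}{\max\{a_2,s_t\}}\in[0,1].$$

The coefficient $A_t'$ comes from the last sum in (11). It vanishes unless $s_t\in[\frac34,1]$, so $|A_t'|\le C$. Also, $A_t\ge\frac12$ when the gate is one and $s_t\le2$. Both coefficients are predictable. We set them to zero from the first time, if any, at which this description fails.

Since $\eta^2T\le1/\ln m$, we may assume that $\sum_t\varepsilon_t^2\le0.01$, and that all partial sums of $\varepsilon_t-\rho\eta_0A_t$ have absolute value at most $0.05$.

Let $\ell(s)=s/a_2$ for $s\le a_2$, and $\ell(s)=1+\ln(s/a_2)$ for $s>a_2$. Then $\ell'(s)=1/\max\{a_2,s\}$, and Taylor's formula gives $\ell(s_{t+1})-\ell(s_t)=\varepsilon_t\pm2\varepsilon_t^2$. By induction,

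$$\ell(s_t)=\rho\eta_0\sum_{t'<t}A_{t'}\pm0.1, \tag{13}$$

which in particular keeps $s_t\ge-a_2$.

Suppose that $s_t\le2$ for all $t$. Then (13) gives $\ell(s_T)\ge KL/6-4$. But $\ell(2)\le CL$ with $C$ independent of $K$, a contradiction for large $K$. So $s_t>2$ at some time. The sum in (13) is nondecreasing, and hence $s_T\ge2e^{-0.2}>1$. Therefore

$$\|\Pi g(w_T)-E_{I_S}\|\le(dT)^{-3}. \tag{14}$$

**7) The actual run.** Along the idealized run, $\Pi g(w_t)$ stays within $\frac18$ of the segment from $0$ to $E_{I_S}$. For SCGD, $v_{t+1}$ is a convex combination of $g(w_1),\dots,g(w_t)$. For SCSC with a deterministic inner function, $v_{t+1}=g(w_t)$. By Markov's inequality, all directions satisfy $\mu\|u_l\|\le\frac14$, except with probability at most $16/T$.

So, as long as the two runs agree, the projection of every evaluation point is within $\frac38$ of that segment. It is more than $\frac14$ away from every $E_I$ with $I\ne I_S$. The bump at $E_{I_S}$ does not appear in any sampled function. Hence the sampled functions agree with their linear parts at all evaluation points, and (2) returns exactly the idealized message. By induction, the runs coincide.

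By (14), the empirical penalty at $w_T$ is zero. At least $m$ of the $2m$ nonzero labels lie outside $I_S$, so the population penalty is at least $50$. With (12), this gives

$$F(w_T)-F_S(w_T)\ge50-46\ge1,\qquad F(w_T)\ge50-23\ge F(w_1)+1.$$

∎

## E Proofs of Applications

**Proof of Corollary 1.** For $b=2$, we have $q=e^{-h/2}=\sqrt d/m$. Substitute $T_\star=m^2/\sqrt d$ in Theorem 1. ∎

**Proof of Corollary 2.** For the stated values of $b$, we have $T_\star\le Cm$, so Theorem 2 applies. Use the problem it provides. Since $F$ is bounded,

$$\mathbb EF(w_T^{(b)})\ge F(w_1)+1-o(1).$$

Now run SCSC on the same problem with two directions. Its tracker is exact and $F_S$ is $C$-smooth. The update direction has bias at most $C\mu d^{3/2}$ as an estimate of $\nabla F_S$, and second moment at most $Cd$. Summing the descent inequality gives

$$\mathbb EF_S(w_T^{(2)})\le F(w_1)+C\eta T\mu d^{3/2}+C\eta^2Td=F(w_1)+o(1).$$

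By Corollary 1, the generalization error of this run is $O(m^{-1/8}\ln^{3/2}m)$. Thus $\mathbb EF(w_T^{(2)})\le F(w_1)+o(1)$, and the claim follows for large $m$. ∎

## F Key Challenges and Technical Tools

**(1) Generalization.** Lemma 2 follows the average leave-one-out approach of Feldman and Steinke [9] and Blanc [8]. It replaces the number of possible answers by the Shtarkov integral [10]. The main new step is Lemma 4, which bounds that integral for the estimator (2) and produces the $\chi^2$ tail. Lemma 3 is needed because an algorithm can amplify an arbitrarily small finite-difference error, so closeness in norm would not suffice.

**(2) Overfitting.** Testing membership by an accumulated score is standard in tracing attacks [11]. Programming gradient methods to store data appears in [12, 13], and nearly orthogonal codebooks are used for overfitting in [14]. The new ingredients are the score (10), which matches Lemma 4, and the recording mechanism in (11). That mechanism uses the compositional structure. Noise reaches $w$ only through $\nabla g$, so the inner function can write each message into a separate register and then shield that register from all later noise.
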